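# A Sharp Convergence Threshold for Iterative Back-Translation and Wake-Sleep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative back-translation and wake-sleep learning, models that condition on different parts of an example train on each other's samples. The updates descend no common objective, and the classical convergence argument requires one phase to be solved exactly. We determine when these methods converge globally for softmax models with frozen features. Let $W_{ij}$ be the number of samples from model $j$ that model $i$ uses per authentic example. For models that generate their output in one step, convergence holds on every realizable instance if and only if $W$ has spectral radius at most one. For two models with equal ratios, the threshold is one synthetic example per authentic example. At or below it, asynchronous SGD with arbitrary relative learning rates and stale teachers has error $\mathcal O(1/(\eta T))+\mathcal O(\eta)$ plus a capacity floor. At every larger ratio, including the unsupervised limit, the mean dynamics can oscillate forever. This happens even when both models are fully expressive, the solution is unique, and exact refitting converges. For autoregressive models we give the exact threshold in terms of a prefix-exposure constant.

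## 1 Introduction

Back-translation turns unpaired text into training data. A backward model translates real target sentences, and a forward model trains on the resulting pairs together with authentic ones (Sennrich et al. 2016). The iterative version lets each model teach the other (Hoang et al. 2018), often after every gradient step (Artetxe et al. 2018). Cotterell and Kreutzer (2018) identified this procedure with the wake-sleep algorithm (Hinton et al. 1995).

Each model treats its teacher as fixed, so an error made by one model can return to it as training data. Ikeda et al. (1998) obtain convergence for general models when the recognition model can represent the posterior and the sleep phase is run to completion. Two questions remain for single gradient steps. Is sufficient capacity enough for convergence? If it is not, how much authentic data is enough?

We answer both by expressing the change in parameter distance through divergences between distributions on complete examples. Training on samples from a law $Q$ pushes a student away from the truth $\pi$ by at most $\mathrm{KL}(Q\|\pi)$. Authentic data pull a one-step student with law $P$ back by more than $\mathrm{KL}(P\|\pi)$. The same divergence appears in both statements, so the effects can be balanced across a network with no conditioning constants.

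**Contributions.** Theorem 1 proves global convergence under a spectral condition on the mixing ratios, for any number of models with different features. Theorem 2 shows that the condition is necessary on every network. Theorem 3 shows that full capacity does not move the threshold for two models with equal ratios. In particular, unsupervised wake-sleep with a fixed prior need not converge even when both models are fully expressive.

### 1.1 Related Work

**Wake-sleep and back-translation.** The analysis of Várady et al. (2022) also relies on a completed sleep phase. Vértes and Sahani (2018) point to restricted recognition models as an obstacle to convergence, and Theorem 3 shows that this is not the only obstacle. Flach et al. (2024) prove stability for a relaxed game in which both players choose joint exponential-family laws. Exact unsupervised refitting of unrestricted models is iterative proportional fitting (Csiszár 1975). In translation, the mixing ratio is tuned empirically (Edunov et al. 2018).

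**Training on generated data.** Bertrand et al. (2024) prove local stability for one model retrained on enough real data. Vu et al. (2025) analyse several models that exchange outputs in linear regression. Our threshold is global and comes with a converse.

**Gossip distillation.** Fang et al. (2026) study peers that predict labels from the same inputs, under a sufficient small-gain condition. Our potential uses two of their devices: inverse activation weights, and the metric given by the inverse of each peer's frozen kernel. For linear logits that metric is parameter distance, a potential also used for generalized linear models by Kakade et al. (2011).

## 2 Preliminaries

### 2.1 Important Notations

| Symbol | Description |
|---|---|
| $\Omega,\ \pi$ | Finite set of admissible complete examples, and the data law, positive on $\Omega$ |
| $\theta_i,\ P_i$ | Parameters of model $i\in\{1,\dots,N\}$, and the law of its synthetic examples |
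| $s_i,\ G$ | Score $\nabla_{\theta_i}\log P_i(\omega)$, and a uniform bound on its norm |
| $W_{ij},\ w_i$ | Examples from $j$ per authentic example in the stream of $i$, and $w_i=\sum_jW_{ij}$ |
| $\rho,\ p$ | Spectral radius of $W\operatorname{diag}(C_1,\dots,C_N)$, and its left Perron vector with $\sum_ip_i=1$ |
| $\sigma$ | Logistic function |

Model $i$ is described by a forest whose leaves are the elements of $\Omega$. We identify a node with the set of leaves below it. The roots are the model's *inputs*, and the non-leaf nodes form the set $U_i$ of *decision nodes*.

To generate an example, the model draws a root from $\pi$ and descends, moving from $u$ to a child $v$ with probability $q_i(v\mid u)$. This defines $P_i$. A model is *one-step* if all its decision nodes are roots.

For back-translation, $\Omega\subseteq X\times Y$ and
$$P_1(x,y)=\pi_X(x)q_1(y\mid x),\qquad P_2(x,y)=\pi_Y(y)q_2(x\mid y).$$
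Wake-sleep with a fixed prior is the same system with $y$ a latent variable.

### 2.2 Core Assumptions

**(A1) Frozen features:** There are fixed offsets $b_i(v)$ and features $\varphi_i(v)\in\mathbb R^{d_i}$ such that
$$q_i(v\mid u)\propto\exp\big(b_i(v)+\langle\theta_i,\varphi_i(v)\rangle\big).$$
The dimensions may differ, and no rank condition is imposed. The bound $G$ is then finite.

**(A2) Prefix exposure:** There are constants $C_i\ge1$ with $P_i(u)\le C_i\pi(u)$ for all $\theta_i$ and $u\in U_i$. One-step models have $C_i=1$. They include conditional random fields and log-linear reweightings of a fixed sequence model. For an autoregressive model, $C_i$ bounds how much it can overproduce a prefix.

**(A3) Capacity floor:** Fix comparators $\theta_i^\star$ with conditionals $q_i^\star$. Let $\operatorname{osc}_i(u)$ be the maximum minus the minimum of $\log[q_i^\star(v\mid u)/\pi(v\mid u)]$ over the children of $u$. Put
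$$B_i^2=\max_{\omega}\sum_{u\in U_i:\ \omega\in u}\operatorname{osc}_i(u)^2 .$$
An instance is *realizable* if the comparators can be chosen with all $B_i=0$.

## 3 System Architecture

### 3.1 Network Topology and Stale Teachers

The matrix $W$ is nonnegative and irreducible, with zero diagonal and $N\ge2$. Hence $p>0$. Model $i$ has activation probability $a_i>0$ and learning-rate multiplier $\lambda_i>0$.

Synthetic examples may come from old checkpoints. The lag $d$ is drawn independently at each event from a fixed law on $\{0,1,\dots\}$ with finite mean $\bar d$. Parameters at negative times equal their initial values.

### 3.2 The Student Update

> **Algorithm 1: Asynchronous iterative back-translation.** For $t=0,1,\dots$:
> 1. Draw a student $i$ with probability $a_i$, and draw a lag $d$.
> 2. Draw $\omega$ from $\big(\pi+\sum_jW_{ij}P_j^{t-d}\big)/(1+w_i)$.
> 3. Set $\theta_i\leftarrow\theta_i+\eta_t\lambda_i s_i(\omega)$.

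Define the training measure, force and speed of model $i$ by
$$T_i=\pi+\sum_jW_{ij}P_j,\qquad F_i=\sum_\omega T_i(\omega)s_i(\omega),\qquad \nu_i=\frac{a_i\lambda_i}{1+w_i}.$$
The *mean flow* is $\dot\theta_i=\nu_iF_i$.

In *exact refitting*, each model maximizes $\sum_\omega T_i(\omega)\log P_i(\omega)$, with teachers taken from the previous round. This objective is concave. It has a maximizer because $T_i$ is positive on $\Omega$.

### 3.3 Network Objective

We track the forward and reverse errors
$$\mathcal E=\sum_ip_i\,\mathrm{KL}(\pi\|P_i),\qquad \mathcal D=\sum_i\frac{p_i}{C_i}\,\mathrm{KL}(P_i\|\pi).$$
The first is the weighted excess test log-loss.

## 4 Theoretical Convergence Analysis

The proofs for this section are in Appendix A.

### 4.1 Geometry of a Training Step

Write $k_i(u)=\mathrm{KL}\big(q_i(\cdot\mid u)\,\|\,\pi(\cdot\mid u)\big)$.

**Lemma 1 (Effect of one teacher).** *For every law $Q$ on $\Omega$,*
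$$\langle\theta_i-\theta_i^\star,\mathbb E_Qs_i\rangle\le \mathrm{KL}(Q\|\pi)-\tfrac12\mathrm{KL}(Q\|P_i)-\sum_{u\in U_i}Q(u)k_i(u)+\tfrac14B_i^2 .$$

The teacher $Q$ is arbitrary. It need not share the student's inputs or features.

### 4.2 Network Balance

Put $\mathcal B=\sum_ip_i(1+w_i)B_i^2$.

**Lemma 2 (Network drift).** *Suppose the forces are computed with teachers whose reverse error is $\mathcal D'$. Then*
$$\sum_ip_i\langle\theta_i-\theta_i^\star,F_i\rangle\le-\tfrac12\mathcal E-\mathcal D+\rho\,\mathcal D'+\tfrac14\mathcal B .$$

### 4.3 Coupled Bound

Define
$$V_t=\sum_i\frac{p_i}{2\nu_i}\|\theta_i^t-\theta_i^\star\|^2,\qquad S_t=\sum_{\ell\ge1}\Pr(d\ge\ell)\,\mathcal D_{t-\ell},\qquad \Gamma=G^2\sum_ip_i\lambda_i(1+w_i).$$

**Lemma 3 (Lyapunov recursion).** *If $\rho\le1$ and $\eta_t$ is nonincreasing, then $\mathcal L_t=V_t+\eta_tS_t$ satisfies*
$$\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t-\tfrac12\eta_t\mathcal E_t+\tfrac14\eta_t\mathcal B+\tfrac12\eta_t^2\Gamma .$$

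**Theorem 1 (Global convergence).** *Assume A1–A3 and $\rho\le1$. The following hold from every initialization.*

1. *For every constant step $\eta>0$,*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le\frac{2V_0}{\eta T}+\frac{2\bar d\,\mathcal D_0}{T}+\eta\Gamma+\frac{\mathcal B}2 .$$
2. *On a realizable instance, if $\eta_t$ is nonincreasing, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then every $P_i^t\to\pi$ almost surely.*
3. *On a realizable instance, exact refitting converges to $\pi$, and $\mathcal D_n\le\rho^n\mathcal D_0$ after $n$ rounds.*

For two one-step models the condition is $W_{12}W_{21}\le1$. The bound contains no kernel eigenvalue, minimum probability or alphabet size.

## 5 Sharpness of the Threshold

### 5.1 Self-Sustaining Errors on Every Network

**Theorem 2 (Necessity).** *Let $W$ and $C_1,\dots,C_N\ge1$ have $\rho>1$. There is a realizable instance satisfying A1–A2 with these constants, with at most $5N$ examples and one parameter per model. It has a nonempty open set $\mathcal O$ inside a compact box $\mathcal Q$ such that:*

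1. *On $\mathcal Q$, every $P_i$ is bounded away from $\pi$.*
2. *Exact refitting started in $\mathcal O$ never leaves $\mathcal Q$.*
3. *Algorithm 1 started in $\mathcal O$ never leaves $\mathcal Q$, with probability at least $1-K\sum_t\eta_t^2$. The constant $K$ depends only on the instance and the multipliers $\lambda_i$.*

The proof is in Appendix B. Together, Theorems 1 and 2 show that convergence on all realizable instances is equivalent to $\rho\le1$.

The construction uses at most two decisions per output, and the $C_i$ can be arbitrarily large. Without control of exposure, no positive mixing ratio is therefore safe for all two-token autoregressive models.

### 5.2 Oscillation with Fully Expressive Models

A model is *fully expressive* if its parameters map bijectively onto all positive conditional laws on its forest. Consider two models with $W_{12}=W_{21}=\rho$. After rescaling time, each model trains on $\rho^{-1}\pi$ plus the other model's law. The value $\rho=\infty$ gives unsupervised back-translation, or wake-sleep with a fixed prior.

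**Theorem 3 (Full capacity does not suffice).** *For every $\rho\in(1,\infty]$ and all positive speeds, there is an instance with two fully expressive one-step models such that:*

1. *Exact refitting converges to $\pi$ from every initialization, and $P_1=P_2=\pi$ is the only equilibrium of the mean flow.*
2. *From a nonempty open set of initializations, the mean flow is bounded and stays away from this equilibrium. Some conditional probability of each model passes above $3/4$ and below $1/4$ infinitely often.*

Appendix C proves this by arranging self-sustaining errors in a ring. Each error starts the next one and is then switched off by it. The extra parameters that provide full capacity begin to repair an error while it is active, but the repair fades before the error returns.

## 6 Conclusion

For frozen-feature models that train on each other's samples, global convergence is governed by the spectral radius of $W\operatorname{diag}(C)$. For two one-step models with equal ratios, an even mixture of authentic and synthetic data is the largest ratio that is always safe. Above it, simultaneous gradient training can fail on instances that exact refitting solves.

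**Limitations and Future Work.** The threshold is a worst-case statement, and particular models may tolerate much more synthetic data. We do not quantify the statistical benefit of such data or treat feature learning. Theorem 3 concerns the mean flow and uses shared features on a sparse set of admissible pairs. It does not decide the case of lookup tables with one independent parameter per logit.

# Appendix

## A Convergence Proof

**Proof of Lemma 1.** Drop the index $i$. For a child $v$ of $u$, put $e(v)=\log[q^\star(v\mid u)/\pi(v\mid u)]$. By A1,
$$\langle\theta-\theta^\star,\varphi(v)\rangle=\log\frac{q(v\mid u)}{\pi(v\mid u)}-e(v)+\text{const}(u).$$
The score is the sum of $\varphi(v)-\mathbb E_{q(\cdot\mid u)}\varphi$ along the path to $\omega$, so the constants cancel. The laws $P$ and $\pi$ agree on roots, so the log-ratios along the path sum to $\log[P(\omega)/\pi(\omega)]$. Averaging over $Q$ gives
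$$\begin{aligned}\langle\theta-\theta^\star,\mathbb E_Qs\rangle={}&\mathrm{KL}(Q\|\pi)-\mathrm{KL}(Q\|P)-\sum_uQ(u)k(u)\\&-\sum_uQ(u)\,\langle e,\,Q(\cdot\mid u)-q(\cdot\mid u)\rangle .\end{aligned}$$

Let $\mathrm{TV}_u$ be the total variation distance between the two conditionals at $u$. By Pinsker's inequality, the last inner product is at most, in absolute value,
$$\operatorname{osc}(u)\mathrm{TV}_u\le \mathrm{TV}_u^2+\tfrac14\operatorname{osc}(u)^2\le\tfrac12\mathrm{KL}\big(Q(\cdot\mid u)\|q(\cdot\mid u)\big)+\tfrac14\operatorname{osc}(u)^2 .$$
By the chain rule and A3, the sum of these bounds with weights $Q(u)$ is at most $\frac12\mathrm{KL}(Q\|P)+\frac14B^2$. ∎

**Proof of Lemma 2.** The chain rule and A2 give
$$\sum_u\pi(u)k_i(u)\ge C_i^{-1}\sum_uP_i(u)k_i(u)=C_i^{-1}\mathrm{KL}(P_i\|\pi).$$
Apply Lemma 1 to $Q=\pi$ and to each teacher $P_j'$, discarding the teachers' negative terms:
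$$\langle\theta_i-\theta_i^\star,F_i\rangle\le-\tfrac12\mathrm{KL}(\pi\|P_i)-\frac{\mathrm{KL}(P_i\|\pi)}{C_i}+\sum_jW_{ij}\mathrm{KL}(P_j'\|\pi)+\frac{(1+w_i)B_i^2}4 .$$
Multiply by $p_i$, sum over $i$, and use $\sum_ip_iW_{ij}=\rho p_j/C_j$. ∎

**Proof of Lemma 3.** Expand the squares in $V_{t+1}$. The weight $1/\nu_i$ cancels the activation probability, the multiplier and the factor $1/(1+w_i)$. Lemma 2 then gives
$$\mathbb E_tV_{t+1}\le V_t+\eta_t\Big[-\tfrac12\mathcal E_t-\mathcal D_t+\rho\sum_{\ell\ge0}\Pr(d=\ell)\mathcal D_{t-\ell}+\tfrac14\mathcal B\Big]+\tfrac12\eta_t^2\Gamma .$$
Shifting the index in $S_t$ gives
$$S_{t+1}-S_t=\mathcal D_t-\sum_{\ell\ge0}\Pr(d=\ell)\mathcal D_{t-\ell}.$$
Add $\eta_t$ times this identity, and use $\rho\le1$ and $\eta_{t+1}S_{t+1}\le\eta_tS_{t+1}$. ∎

**Proof of Theorem 1.** Part 1 follows by telescoping Lemma 3, since $\mathcal L_T\ge0$ and $S_0=\bar d\,\mathcal D_0$.

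For part 2, telescoping gives $\mathbb E\sum_t\eta_t\mathcal E_t<\infty$, so the series converges almost surely. The score bound gives $|\mathcal E_{t+1}-\mathcal E_t|\le K\eta_t$ for a constant $K$. If $\mathcal E_t\ge2\epsilon$, then $\mathcal E$ stays at least $\epsilon$ over a stretch whose steps sum to at least $\epsilon/K$. Such a stretch exists because $\sum\eta_t=\infty$. It contributes at least $\epsilon^2/K$ to the series, so it cannot begin at arbitrarily late times. Hence $\mathcal E_t\to0$.

For part 3, each refitted model has zero force against the previous round's teachers. Lemma 2 gives $\mathcal D_{n+1}+\frac12\mathcal E_{n+1}\le\rho\mathcal D_n$. Therefore $\mathcal D_n\le\rho^n\mathcal D_0$ and $\sum_n\mathcal E_n<\infty$. ∎

## B Proof of Necessity

### B.1 Links

All decision nodes below are binary. A node's *displacement* is its log-odds minus the log-odds under $\pi$. We specify features by making displacements linear in the parameters, so $\theta=0$ realizes $\pi$. Masses are left unnormalized, which multiplies all forces by one positive constant.

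Suppose a node has children $v,v'$ and chooses $v$ with probability $y$. Under a training measure $T$, the derivative of the log-likelihood in the displacement toward $v$ is the *residual*
$$T(v)(1-y)-T(v')\,y. \tag{B1}$$

Let $L$ be large. A *link* consists of four examples $e_1,\dots,e_4$ with masses proportional to $(1,1,e^{-L},1)$. It has a source parameter $z$, a target parameter $z'$ belonging to another model, a threshold $\tau\ge1$ and a slope $\gamma$.

| Model | Decision node | Favoured child | Displacement |
|---|---|---|---|
| source | $\{e_2,e_3\}$ | $e_3$ | $x_1=Lz/\tau$ |
| target | $\{e_3,e_4\}$ | $e_3$ | $x_2=\gamma Lz'$ |
| target | $\{e_1,e_2\}$ | $e_2$ | $x_3=-\sqrt L\,z'$ |

These nodes are roots, and the source also has the roots $\{e_1\}$ and $\{e_4\}$.

When $z>\tau$, the source generates the rare example $e_3$, which pushes on $z'$. When $z'>0$, the target stops generating $e_2$, which would have corrected the source.

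### B.2 Proof of Theorem 2

Choose $\kappa>0$ with $\sum_jW_{ij}C_j\kappa_j=\rho\kappa_i$ for all $i$. Choose $\delta>0$ such that $\gamma=1/(1+4\delta)$ satisfies $\gamma\rho>1$.

For each $j$, create a link with masses $\kappa_j(1,1,e^{-L},1)$, threshold $1$ and slope $\gamma$. Its source is $\theta_j$. Every other model $i$ is a target, with parameter $\theta_i$.

If $C_j>1$, add an example $e_0$ of mass $\kappa_j(C_j-1)$. It is a root for the targets. The source now has the root $\{e_0,e_2,e_3\}$, with children $\{e_0\}$ and $\{e_2,e_3\}$ and displacement $\sqrt L\theta_j$ toward the latter. The only non-root decision node is $\{e_2,e_3\}$. Its exposure is at most $(C_j+e^{-L})/(1+e^{-L})\le C_j$, so A2 holds.

Set $\mathcal Q=[1+\delta,1+7\delta]^N$ and $\mathcal O=(1+3\delta,1+5\delta)^N$. As $L\to\infty$, uniformly on $\mathcal Q$, link $j$ satisfies
$$P_j(e_3)\to\kappa_jC_j,\qquad \pi(e_3)\to0,\qquad P_i(e_2)\to0\quad(i\ne j).$$
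This proves part 1.

We compute $F_i/L$ from (B1), for teachers anywhere in $\mathcal Q$. Nodes whose displacement has slope $\pm\sqrt L$ contribute $o(1)$. In link $i$, the source chooses $e_3$ with probability tending to one and $T_i(e_2)\to\kappa_i$. This contributes $-\kappa_i+o(1)$.

In link $j\ne i$, model $i$ chooses $e_3$ with probability $\sigma(L(\gamma\theta_i-1))$.

- If $\theta_i\le1+3\delta$, this probability tends to zero. Hence
$$F_i/L\ge-\kappa_i+\gamma\sum_jW_{ij}C_j\kappa_j-o(1)=(\gamma\rho-1)\kappa_i-o(1).$$
- If $\theta_i\ge1+5\delta$, it tends to one. Hence $F_i/L\le-\kappa_i+o(1)$.

Fix $L$ so that $F_i>0$ in the first case and $F_i<0$ in the second. Concavity then places every refitted parameter in $(1+3\delta,1+5\delta)$, which proves part 2.

For part 3, split each coordinate's increments into conditional means and martingale differences. Put $K=4G^2\delta^{-2}\sum_i\lambda_i^2$. We may assume $K\sum\eta_t^2<1$, so every step is shorter than $\delta/2$. By Doob's inequality, all the martingales stay in $(-\delta/2,\delta/2)$ with probability at least $1-K\sum\eta_t^2$.

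On this event, suppose the first exit from $\mathcal Q$ is through a lower face. After the exiting coordinate last fell below $1+3\delta$, it started above $1+2.5\delta$. From then on its drift was positive, because all earlier teachers lay in $\mathcal Q$, and its accumulated noise exceeded $-\delta$. It therefore stayed above $1+1.5\delta$, a contradiction. Upper faces are symmetric. ∎

## C Proof of Oscillation

### C.1 Construction

Dividing each model's features by the square root of its speed reduces the problem to unit speeds. Each model trains on $\rho^{-1}\pi$ plus the other's law.

Give a link of *weight* $\mu$ the masses $(\mu/L)(1,1,e^{-L},1)$. Suppose $\gamma z'$ stays below a constant less than one. By (B1), the link's forces are, uniformly up to $o(1)$ as $L\to\infty$,
$$\begin{aligned}\text{on }z:&\quad-\frac\mu\tau\big(\rho^{-1}+2\sigma(-\sqrt Lz')\big)\,\sigma\big(L(z/\tau-1)\big),\\ \text{on }z':&\quad\mu\gamma\,\sigma\big(L(z/\tau-1)\big).\end{aligned} \tag{C1}$$

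A *spring* consists of two examples that form one root for one model and two separate roots for the other. Its training measure is $(1+\rho^{-1})\pi$. If its log-odds are $b+b'z$, its force on $z$ is
$$-\operatorname{sgn}(b')\,[\sigma(b+b'z)-\sigma(b)]$$
times a positive *strength*, which we set through its mass.

Choose $1<\mu_0<\min\{\rho,2\}$, and choose $0<\delta\le1/24$ so that $g=\mu_0/(1+12\delta)>1$. Put
$$\Delta=g-1,\qquad\epsilon=\Delta/20,\qquad\iota=\epsilon/18,\qquad I=[-2\iota,\,1+11\delta].$$

Take $M\ge5$ *cells* indexed by $\mathbb Z_M$. Each cell contains one coordinate of each model. For a coordinate $z$, let $z'$, $z'_-$ and $z'_+$ be the other model's coordinates in the same, previous and next cell. Attach the following blocks to every $z$, on disjoint sets of examples.

| Link with source $z$ and target | Weight | Threshold | Slope |
|---|---|---|---|
| $z'$ | $\mu_0$ | $1$ | $1/(1+12\delta)$ |
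| $z'_+$ | $2\epsilon$ | $1+8\delta$ | $1/2$ |
| $z'_-$ | $\epsilon$ | $1+8\delta$ | $-6/\epsilon$ |

| Spring | Log-odds | Strength |
|---|---|---|
| leak | $z$ | $\epsilon/2$ |
| brake | $L(z-1)$ | $1-\mu_0/\rho$ |
| ceiling | $L(z/(1+10\delta)-1)$ | $12$ |
| floor | $L(-z/\iota-1)$ | $12$ |

Each link's slope times any point of $I$ is less than one, so (C1) applies on $I$.

At every decision node except those of the leak springs, add an *offset* $\alpha o$ to the displacement. Here $o$ is a new parameter and $\alpha\in(0,1]$ will be small. The leak log-odds determine the cell coordinates, and the remaining log-odds then determine the offsets. Both models are therefore fully expressive.

We choose constants in the order $L$, $\bar o$, $\alpha$, $M$. In Sections C.2 and C.3, assume that the offset vector of each block has norm at most $\bar o\le1$. A term $o(1)$ can be made uniformly small by taking $L$ large and then $\bar o$ small, independently of $\alpha$ and $M$.

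Write $r(z)=\sigma(L(z-1))$ and $\tilde r(z)=\sigma(L(z/(1+8\delta)-1))$. Summing the forces gives
$$\dot z=g\,r(z')-(1+\chi)r(z)+\epsilon\,\tilde r(z'_-)-6\,\tilde r(z'_+)-\beta\,\tilde r(z)-\frac\epsilon4\tanh\frac z2+H(z)+o(1). \tag{C2}$$
Here $\chi=2\mu_0\sigma(-\sqrt Lz')$ and $0\le\beta\le9\epsilon$. The ceiling and floor contribute
$$H(z)=12\,\sigma\big(L(-z/\iota-1)\big)-12\,\sigma\big(L(z/(1+10\delta)-1)\big),$$
which is $o(1)$ on $[0,1+9\delta]$. At both ends of $I$, the field (C2) points inward, so all cell coordinates remain in $I$.

### C.2 The Travelling Error

We use four states of a cell, each a condition on both of its coordinates:

- *low*: both are at most $1/2$;
- *silent*: both are at most $1+7\delta$;
- *latched*: both are at least $1+\delta$;
- *on*: both are at least $1+9\delta$.

**Lemma C1 (Single-cell behaviour).**

*(a) A low cell stays low while its predecessor is silent.*

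*(b) A low cell needs time at least $1/(8\epsilon)$ to bring a coordinate to $1+7\delta$.*

*(c) Suppose the successor is silent and the smaller coordinate is at most $1+9\delta$. That coordinate increases at rate at least $\epsilon/2$ if the predecessor is on, and at rate at least $\Delta/2$ if the cell is latched.*

*(d) If a cell starts low and its successor stays silent, then it is latched when a coordinate first reaches $1+7\delta$.*

*(e) While its successor is on, a cell becomes low within unit time and stays low.*

*Proof.* (a) At $z=1/2\ge z'$, equation (C2) gives $\dot z\le-\frac\epsilon4\tanh\frac14+o(1)<0$.

(b) While both coordinates are at most $3/4$, a coordinate above $1/2$ has $\dot z\le2\epsilon$. Some coordinate must travel from $1/2$ to $3/4$ under this bound.

(c) Let $z\le z'$. Then $\chi r(z)=o(1)$, because either $z\le1/2$ or $z'\ge1/2$. Also $r(z')\ge r(z)$ and $\tilde r(z)\le r(z)+o(1)$. Therefore
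$$\dot z\ge(\Delta-9\epsilon)r(z)+\epsilon\,\tilde r(z'_-)-\epsilon/4-o(1).$$
Both rates follow from $\epsilon=\Delta/20$.

(d) We show that $z\le1+\delta+3(z'-1+\delta)_+$ is preserved, for both orderings of the coordinates. Suppose equality holds.

If $z'\le1-\delta$, then $z=1+\delta$ and $\dot z\le-1+\epsilon+o(1)<0$.

If $z'>1-\delta$, then $z\ge1+\delta$, and $z\in I$ forces $z'<1+9\delta$. Equation (C2) gives
$$\dot z\le\Delta+\epsilon+o(1)<\tfrac32\Delta,\qquad \dot z'\ge\Delta-9\epsilon-\epsilon/4-o(1)\ge\tfrac12\Delta .$$
So the inequality is preserved. At $z=1+7\delta$ it yields $z'\ge1+\delta$.

(e) For $z\ge1/2$ we have $\dot z\le g+\epsilon-6+o(1)\le-3$. ∎

**Lemma C2 (Propagation).** *Suppose cell $0$ starts latched and all other cells start low. There are times $0=t_0<t_1<\cdots$ with*
$$\frac1{8\epsilon}\le t_{n+1}-t_n\le\frac5\epsilon$$
*such that, on $[t_n,t_{n+1}]$, cell $n$ is latched and all cells except $n-1,n,n+1$ are low. Cell indices are taken modulo $M$.*

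*Proof.* Assume that at $t_n$ cell $n$ is latched and all cells except $n-1,n$ are low. Let $t_{n+1}$ be the next time a coordinate of cell $n+1$ reaches $1+7\delta$. Until then cell $n+1$ is silent, so (a) keeps cells $n+2,\dots,n+M-2$ low.

By (c), cell $n$ is on within time $16\delta/\Delta$ and stays on. By (e), cell $n-1$ is low one time unit later. Since $1+16\delta/\Delta<1/(8\epsilon)$, part (b) shows that this happens before $t_{n+1}$.

Once cell $n$ is on, (c) forces $t_{n+1}$ to occur within a further $4/\epsilon$. By (d), cell $n+1$ is then latched. This completes the induction. ∎

### C.3 Dissipation in Low Cells

For a block, let $x$ be its vector of displacements, including offsets. Let $R(x)$ be its vector of residuals.

**Lemma C3 (Dissipation).** *For large $L$ there are $\bar o,c>0$ such that $\langle x,R(x)\rangle\le-c\|x\|^2$ for every spring and for every link whose source cell is low.*

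*Proof.* For springs this follows from strict monotonicity of $\sigma$, with $\sigma'$ bounded below on bounded intervals. The authentic part of a link's residual has nonpositive inner product with $x$, also by monotonicity. It remains to treat the synthetic part, and we drop its factor $\mu/L$.

Put
$$y_0=\sigma(-L),\qquad y_k=\sigma(x_k-L),\qquad \hat y_k=y_k-y_0\quad(k=1,2),$$
and let $h=\tanh(x_3/2)$ and $m=1+e^{-L}$. Using (B1) and $m(1-y_0)=1$, we obtain
$$\begin{aligned}R_1&=-(1+my_2)\hat y_1+\hat y_2-hy_1,\\ R_2&=-(1+my_1)\hat y_2+\hat y_1,\\ R_3&=-h-\tfrac12m(1-h)\hat y_1 .\end{aligned}$$
The quadratic part of $\langle x,R\rangle$ at $x=0$ is
$$-y_0(1-y_0)(x_1-x_2)^2-y_0^2x_2^2-(y_0x_1+x_3/2)^2-x_3^2/4 .$$
This form is negative definite, so the claim holds near $0$. By compactness, it now suffices to prove $\langle x,R\rangle<0$ when the offsets vanish and $x\ne0$.

In that case there are constants $c',K>0$, independent of $L$, such that
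$$\|x\|\le KL,\qquad y_0,y_1,y_2\le e^{-c'L},\qquad |x_2|\le K\sqrt L\,|x_3| .$$
The residual formulas give
$$\langle x,R\rangle\le-x_1\hat y_1-x_3h+|x_1|\big(|\hat y_2|+y_1|h|\big)+\big(|x_2|+2|x_3|\big)|\hat y_1| .$$

If $|x_2|>1$, then $x_3h$ is at least of order $1/L$. The positive terms are $\mathcal O(Le^{-c'L})$, so the sum is negative.

If $|x_2|\le1$, then $|\hat y_2|\le3y_0|x_2|$. The identity $\sigma(a)-\sigma(b)=\sigma(a)(1-\sigma(b))(1-e^{b-a})$, applied with $a\ge b$, gives
$$|x_1|\max\{y_0,y_1\}\le2(1+|x_1|)\,|\hat y_1| .$$
The positive terms are therefore $\mathcal O(L^2|\hat y_1||x_3|)$. On the other hand, $x_1\hat y_1\ge e^{c'L}\hat y_1^2$, and $x_3h$ is at least of order $x_3^2/L$. By the arithmetic–geometric mean inequality, the sum is negative for large $L$ unless $\hat y_1=x_3=0$. That happens only at $x=0$. ∎

### C.4 The Offsets Stay Small

Fix $L$ and $\bar o$ as above. Below, $c$ and $K$ denote positive constants that may change between lines and do not depend on $\alpha$ or $M$.

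Start in the following open set. Cell $0$ lies in $(1+\delta,1+2\delta)^2$, every other cell lies in $(-\iota,\iota)^2$, and every offset parameter has $|o|<1$.

**Lemma C4 (Uniform offset bound).** *If $\alpha$ is small enough and $M\ge5+\alpha^{-2}$, then the offset vector of every block has norm below $\bar o$ at all times.*

*Proof.* Work up to the first time the bound fails, so that Lemmas C1–C3 apply. Assign each block to the cell of the coordinate to which it was attached. For cell $n$, let $Z_n$ be its two coordinates and $O_n$ its offset parameters. Let $X_n$ be the sum of $\|x\|^2$ over its blocks.

Fix a cell $n_0$ and a small $\zeta\in(0,1]$. Define
$$\varpi_n=e^{-\zeta\operatorname{dist}(n,n_0)},\qquad \Phi=\tfrac12\sum_n\varpi_n\big(\|Z_n\|^2+\|O_n\|^2\big).$$

The velocity of a parameter is the sum of the residuals, each multiplied by that parameter's coefficient in the displacement. Thus a block of cell $n$ contributes $\varpi_n\langle x,R\rangle$ to $\dot\Phi$, with a correction if its target lies in a neighbouring cell $n'$. Since $R$ is Lipschitz and $R(0)=0$, the correction is at most $K\zeta\varpi_n\|Z_{n'}\|\|x\|$.

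The leak springs give $\|Z_n\|^2\le X_n$. Hence the corrections total at most $K\zeta\sum_n\varpi_nX_n$. Fix $\zeta$ small enough that the dissipation in Lemma C3 absorbs them. Blocks in cells that are not low have bounded $x$ and $R$, so
$$\dot\Phi\le-c\sum_n\varpi_nX_n+K\sum_{n\text{ not low}}\varpi_n .$$

Each offset equals a displacement minus a fixed multiple of a coordinate in the same or an adjacent cell. Therefore $\alpha^2\|O_n\|^2\le K(X_{n-1}+X_n+X_{n+1})$, and
$$\dot\Phi\le-c\alpha^2\Phi+K\sum_{n\text{ not low}}\varpi_n . \tag{C3}$$

Both $\sum_n\varpi_n$ and $\Phi(0)$ are bounded independently of $M$. Counting backward from the current time, group the intervals of Lemma C2 into laps of $M$ intervals. The last term of (C3) has integral at most $K$ over each lap. Each full lap lasts at least $(M-1)/(8\epsilon)$.

Since $\alpha^2(M-1)\ge1$, Grönwall's inequality discounts successive laps by a factor bounded away from one. Hence $\Phi\le K$ throughout. It follows that $\alpha\|O_{n_0}\|\le\alpha\sqrt{2K}\le\bar o/2$ for small $\alpha$. The cell $n_0$ was arbitrary, so the bound never fails. ∎

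### C.5 Proof of Theorem 3

By Lemma C4, the trajectory is bounded and Lemma C2 holds for all time. Some cell is always latched, so the flow stays away from $\theta=0$. Every cell is alternately latched and low infinitely often. In its threshold-one links, the source's probability of $e_3$ is then alternately $1-o(1)$ and $o(1)$. This proves part 2.

For part 1, let $Q$ be the normalized training measure of model 1 in round $n$. Full expressiveness gives $P_1^{n+1}=\pi_X\,Q(\cdot\mid x)$. The chain rule and convexity yield
$$\mathrm{KL}(\pi\|P_1^{n+1})+\mathrm{KL}(\pi_X\|Q_X)=\mathrm{KL}(\pi\|Q)\le\frac{1}{1+\rho^{-1}}\,\mathrm{KL}(\pi\|P_2^n).$$
The same holds with the models exchanged. For finite $\rho$, this gives geometric convergence.

For $\rho=\infty$, summing the two inequalities over $n$ shows that the marginal errors tend to zero. Every limit point of either model therefore has marginals $\pi_X$ and $\pi_Y$. View each example as an edge joining its two inputs. Links and springs are disjoint paths in this graph, and edge masses on a path are determined by their sums at the vertices. Every limit point thus equals $\pi$.

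Finally, by concavity, an equilibrium of the mean flow is a fixed point of exact refitting. It must therefore be $P_1=P_2=\pi$. ∎
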